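# The price of identifiability in density-convoluted tensor support vector machines

Claude

*Autonomous unpublished manuscript*

Low-rank tensor classifiers are often made identifiable by fixing at one the first row of all but one of the factor matrices. The density-convoluted tensor support vector machine (DCT-SVM) of Wang, Zhou, Yang and Mai combines this convention with a ridge penalty on the factors. With $\lambda\asymp n^{-1/2}$ and a bounded parameter space, they bounded its excess surrogate and 0-1 risks by $n^{-1/4}$ and $n^{-1/8}$. We determine how far these rates can be improved in the worst case. We consider global minimizers, bounded predictors of any dimension, and kernels such as the Gaussian. The optimal $M$-way coefficient is a sum of $s$ bounded rank-one terms, and for the 0-1 risk the model is well specified.

If the fitted rank $R$ equals $s$, both published exponents are sharp. With the same tuning, the surrogate rate $n^{-1/2}$ is reached if and only if $R>(M-1)s$. In between, the exact rate is $n^{-k/(2k+2)}$ with $k=\lfloor R/s\rfloor$, provided the fitted rank-one terms are also kept bounded. Without that bound, we prove the same formula in several cases and bound the exponent in the others. On an unrestricted parameter space with $R=s$, the best rates over all $\lambda$ are $n^{-1/(2M)}$ and $n^{-1/(4M)}$.

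**AMS 2000 subject classifications:** Primary 62H30; secondary 15A69.

**Keywords and phrases:** CP decomposition, Excess risk, Identifiability, Lower bounds, Support vector machines.

## 1. INTRODUCTION

Images, brain scans and advertising logs are naturally stored as multi-way arrays. A linear classifier for such data has a tensor of coefficients, which is commonly modeled by a CANDECOMP/PARAFAC (CP) decomposition with $R$ terms. The factors of each term can be rescaled without changing the tensor. Zhou, Li and Zhu [18] remove this ambiguity by setting the first entry of each factor to one, in every mode but the last. We call such a factorization *anchored*.

Wang, Zhou, Yang and Mai [15] use anchored factorizations in DCT-SVM, which minimizes a smoothed hinge loss plus $\lambda$ times the squared norm of the factors. For bounded predictors, a bounded parameter space and $\lambda\asymp n^{-1/2}$, they state that the excess risk is $O_p(n^{-1/4})$ and the excess 0-1 risk is $O_p(n^{-1/8})$, with no condition on the dimensions. These exponents look improvable, since empirical risk minimization over a Euclidean ball has excess risk $O_p(n^{-1/2})$ in every dimension [2].

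The obstacle is the interaction of the anchor with the penalty. Suppose the top row of an image carries no signal. A factor with first entry one must have length about $L$ to come within angle $1/L$ of the correct direction. The estimator then pays $L^{-2}$ in risk and $\lambda L^2$ in penalty. The best compromise is $\sqrt\lambda$, which is $n^{-1/4}$.

In this work, we turn this observation into matching upper and lower bounds. We assume bounded predictors and an optimal coefficient made of $s$ bounded rank-one terms. For $R=s$, the exponents of [15] are the exact worst-case exponents, even in well-specified models. Surplus rank improves them in steps. When the fitted terms are kept bounded, the bias is $\lambda^{k/(k+1)}$ with $k=\lfloor R/s\rfloor$, until it drops to $\lambda$ at $R=(M-1)s+1$. This threshold is the same without the bound on the fitted terms. We also treat the unrestricted problem that the algorithm of [15] addresses. There, for $R=s$, no choice of $\lambda$ improves the published rates for matrices, and no choice attains them when $M\ge3$.

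Earlier work gives excess risk upper bounds for convex tensor penalties [16], minimax rates for CP discriminant analysis under a Gaussian model [5], and an analysis of factor penalties as a remedy for diverging CP terms [7, 19]. We know of no earlier lower bound for DCT-SVM, or of any rate calculation for the cost of anchoring.

Several of our tools are classical. Penalized risk is routinely analyzed through an approximation error function [12]. Our upper bound uses Richardson extrapolation, in the manner of Bini's interpolation argument [4]. Our lower bounds adapt the moment matrix argument for counting cubature nodes [13] and the annihilating functionals of CP uniqueness theory [9, 11]. Decompositions that avoid a prescribed set appear in algebraic geometry as open rank [8]. The overfitting step uses the known fact that a ridge penalty on $M$ factors is homogeneous of degree $2/M$ in their product [6].

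### 1.1 Notations and structure

Throughout, $M\ge2$, $N=M-1$ and $1\le s\le R$. The symbol $\|\cdot\|$ is the Euclidean or Frobenius norm, $\circ$ is the outer product, and $\mathbf e_j$ is a standard basis vector. We set $\operatorname{sign}(0)=1$. Positive constants $c,C,n_0$ may change from line to line. Unless stated otherwise, they depend only on $M$, $R$, the loss, and the quantities $H$ and $\epsilon$ introduced below. In particular, they do not depend on the dimensions.

Section 2 defines the estimators and studies an approximation problem. Section 3 gives the risk bounds, Section 4 gives two examples, and Section 5 concludes. All proofs are in the Appendix.

## 2. METHODOLOGY

### 2.1 Review of DCT-SVM

The data are $n$ independent copies of $(y,\mathbf z,\mathcal X)\in\{\pm1\}\times\mathbb R^{p_0}\times\mathbb R^{p_1\times\cdots\times p_M}$. A factorization $\mathbf B=(\mathbf B_1,\dots,\mathbf B_M)$, where $\mathbf B_m$ has columns $\boldsymbol\beta^{(m1)},\dots,\boldsymbol\beta^{(mR)}$, represents
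$$[\![\mathbf B]\!]=\sum_{r=1}^R\boldsymbol\beta^{(1r)}\circ\cdots\circ\boldsymbol\beta^{(Mr)}.$$
It is anchored if $\beta_1^{(mr)}=1$ for all $m\le N$ and all $r$. Let $S_{\mathcal B}$ be the set of tensors with an anchored factorization. The ordering condition in [15] can always be met by permuting the terms, so we omit it. Define
$$Q(\mathbf B)=\sum_{m=1}^M\|\mathbf B_m\|^2-NR,\qquad V(\mathbf B)=\sum_{r=1}^R\prod_{m=1}^M\|\boldsymbol\beta^{(mr)}\|.$$
Thus $Q$ is the sum of squares of the free entries, and $V$ is the total size of the rank-one terms. An unused term $\mathbf e_1\circ\cdots\circ\mathbf e_1\circ\mathbf 0$ contributes to neither.

For a kernel $K$ and a fixed bandwidth $\delta>0$, the loss is $\phi(t)=\int(1-t+\delta u)_+K(u)\,du$. For $\theta=(\alpha_0,\boldsymbol\alpha,\mathbf B)$, the score is $f_\theta=\alpha_0+\mathbf z^\top\boldsymbol\alpha+\langle[\![\mathbf B]\!],\mathcal X\rangle$. Let $\ell(\theta)=\mathbb E\phi(yf_\theta)$, and let $\ell_n$ be its empirical version. We also regard both as functions of $(\alpha_0,\boldsymbol\alpha,\mathcal B)$ for an arbitrary tensor $\mathcal B$. Up to a constant, the objective (2.5) of [15] is
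$$\ell_n(\theta)+\lambda J(\theta),\qquad J(\theta)=\|\boldsymbol\alpha\|^2+Q(\mathbf B),\qquad \mathbf B\text{ anchored}.\tag{2.1}$$

The *unrestricted estimator* $\hat\theta_\lambda$ is any global minimizer of (2.1). It exists whenever $\lambda>0$ and both labels occur in the sample. The *restricted estimator* $\tilde\theta_\lambda$ is any global minimizer subject to
$$\max\{|\alpha_0|,\|\boldsymbol\alpha\|,\|[\![\mathbf B]\!]\|\}\le2,\qquad V(\mathbf B)\le H.\tag{2.2}$$
The choice $H=\infty$ gives the parameter space used in the theory of [15]. A finite $H$ also excludes diverging rank-one terms, as discussed in [19].

### 2.2 Approximation by anchored factorizations

Let $\mathcal T_s$ consist of the tensors, of any dimensions, that are sums of at most $s$ rank-one tensors whose norms add up to at most one. For $L\ge1$, define
$$d_H(\mathcal B,L)=\min\big\{\|[\![\mathbf B]\!]-\mathcal B\|:\ \mathbf B\text{ anchored},\ Q(\mathbf B)\le L^2,\ V(\mathbf B)\le H\big\},$$
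and let $d_H(L)=\sup_{\mathcal B\in\mathcal T_s}d_H(\mathcal B,L)$.

**Theorem 1.** *Let $k=\lfloor R/s\rfloor$. There is a constant $H_0\ge1$, depending only on $M$, such that the following holds for every $H\in[H_0,\infty]$.*

1. *If $R>(M-1)s$, then $d_H(L)=0$ for all large $L$. In this case put $\kappa=\infty$.*
2. *If $R\le(M-1)s$ and $H<\infty$, then $d_H(L)\asymp L^{-\kappa}$ with $\kappa=k$.*
3. *If $R\le(M-1)s$ and $H=\infty$, then $d_H(L)\asymp L^{-\kappa}$ for a rational $\kappa\in[k,(M+1)k]$. Moreover, $\kappa=k$ if $R=s$, if $R\le M-1$, or if $(M,s)=(3,2)$.*

Thus $\kappa$ is explicit for all $M,s,R$ when $H<\infty$. When $H=\infty$, it is explicit for every $R$ if $M=2$ or $s=1$. From now on we fix $H\in[H_0,\infty]$ and put
$$\gamma=\frac{\kappa}{\kappa+1}\in[1/2,1],\qquad\text{with }\gamma=1\text{ if }\kappa=\infty.$$

## 3. LEARNING THEORY

We use the kernel condition of [15] with an explicit interval, together with boundedness and a first moment.

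**Assumption 1.** *The kernel $K$ is a bounded symmetric probability density with a finite first moment, and $\inf_{|u|\le7/\delta}K(u)>0$.*

The Gaussian kernel satisfies Assumption 1 for every $\delta$.

Let $\mathcal D_s$ be the class of distributions, in any dimensions, with the following two properties. First, $\|\mathbf z\|\le1$ and $\|\mathcal X\|\le1$ almost surely. Second, among coefficients with CP rank at most $R$, the risk $\ell$ has a minimizer with $|\alpha_0^*|\le1$, $\|\boldsymbol\alpha^*\|\le1$ and $\mathcal B^*\in\mathcal T_s$. Write $f^*$ for its score and $\ell^*$ for its risk. The excess risk is $\mathcal R(\theta)=\ell(\theta)-\ell^*$.

The well-specified subclass $\mathcal D_s^0$ requires in addition that $\mathcal B^*\in S_{\mathcal B}$ and that $f^*$ minimize $\mathbb E\phi(yf)$ over all measurable $f$. Then $\operatorname{sign}f^*$ is a Bayes rule, so the distributional hypotheses of both theorems in [15] hold. Let $\mathcal R_{0-1}$ be the misclassification probability minus the Bayes error. On $\mathcal D_s^0$, the standard calibration inequality (Lemma 2) gives
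$$\mathcal R_{0-1}(\theta)^2\le C\,\mathcal R(\theta).\tag{3.1}$$

**Theorem 2.** *Suppose Assumption 1 holds, and let $\epsilon\in(0,1)$ and $n\ge n_0$.*

1. *For every distribution in $\mathcal D_s$, with probability at least $1-\epsilon$,*
$$\mathcal R(\tilde\theta_\lambda)+\lambda J(\tilde\theta_\lambda)\le C(\lambda^\gamma+n^{-1/2})\quad\text{for all }\lambda\in(0,1].$$
2. *For every $\mu\in[1/n,1]$, there is a distribution in $\mathcal D_s^0$, with $p_0=3$ and $p_1=\dots=p_M=s+1$, such that with probability at least $1-\epsilon$,*
$$\mathcal R(\tilde\theta_\lambda)\ge c\mu^\gamma\quad\text{and}\quad\mathcal R_{0-1}(\tilde\theta_\lambda)\ge c\mu^{\gamma/2}\quad\text{for all }\lambda\ge\mu.$$

For $\lambda\asymp n^{-1/2}$, the worst-case excess risk over $\mathcal D_s$ therefore has exact order $n^{-\gamma/2}$. The worst-case excess 0-1 risk over $\mathcal D_s^0$ has exact order $n^{-\gamma/4}$. When $R=s$, these are $n^{-1/4}$ and $n^{-1/8}$.

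Uniformity matters here. The constants in the proof of [15] absorb the penalty of the optimal anchored factors, which can be arbitrarily large while $\|\mathcal B^*\|\le1$. For one fixed distribution in $\mathcal D_s$ with $\mathcal B^*\in S_{\mathcal B}$, and with $H=\infty$, inequality (A.3) gives the faster rate $O_p(n^{-1/2})$.

The restricted estimator also attains $n^{-1/2}$ uniformly if $\lambda\le1/n$, because the constraint (2.2) then does the regularizing. The algorithm of [15] has no such constraint, and the next theorem shows that tuning cannot replace it.

**Theorem 3.** *Suppose Assumption 1 holds, take $H=\infty$, and let $\epsilon\in(0,1)$ and $n\ge n_0$. There are constants $c_0,C_0>0$ with the following properties.*

1. *For every distribution in $\mathcal D_s$, with probability at least $1-\epsilon$, we have $\mathcal R(\hat\theta_\lambda)\le C\lambda^\gamma$ for all $\lambda\in[C_0n^{-1/M},1]$.*
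2. *There is a distribution in $\mathcal D_s^0$, depending on $n$, such that with probability at least $1-\epsilon$,*
$$\inf_{\lambda>0}\mathcal R(\hat\theta_\lambda)\ge cn^{-\gamma/M},\qquad\inf_{\lambda>0}\mathcal R_{0-1}(\hat\theta_\lambda)\ge cn^{-\gamma/(2M)},$$
*and $\mathcal R_{0-1}(\hat\theta_\lambda)\ge c$ for all $0<\lambda\le c_0n^{-1/M}$.*

The two parts match at $\lambda=C_0n^{-1/M}$. The infimum is taken after the sample is drawn, so the lower bound covers cross-validation and every other rule for choosing $\lambda$. For $M\ge3$, the choice $\lambda\asymp n^{-1/2}$ is not even uniformly consistent without (2.2). These lower bounds concern DCT-SVM itself and are not minimax bounds over all classifiers.

## 4. EXAMPLES

**Example 1.** The slow rate also occurs under fixed distributions, when the first slice of the predictor carries no signal.

**Proposition 1.** *Suppose Assumption 1 holds, $R=s$, $H=\infty$ and $\lambda\asymp n^{-1/2}$. Fix a distribution in $\mathcal D_s$ for which $f^*$ minimizes $\ell$ over all linear scores and $(1,\mathbf z,\operatorname{vec}\mathcal X)$ has a nonsingular second moment matrix. Suppose that, for some $m\le N$, the mode-$m$ matricization of $\mathcal B^*$ has rank $R$ and a zero first row. Then $\mathcal R(\tilde\theta_\lambda)$ and $\mathcal R(\hat\theta_\lambda)$ both have exact order $n^{-1/4}$ in probability.*

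Here $\mathcal B^*$ is a limit of tensors in $S_{\mathcal B}$ but does not belong to it. The examples in Theorems 2 and 3 do belong to it.

**Example 2.** The simulations in [15] use $M=3$ and $s=2$, and select $R$ from $\{2,3,4\}$. Table 1 gives the worst-case rates over our classes for this order and rank. The cost of anchoring first disappears at $R=5$.

*Table 1. Exact worst-case orders of $\mathcal R$ for $M=3$ and $s=2$. The orders of $\mathcal R_{0-1}$ over $\mathcal D_2^0$ are their square roots.*

| Fitted rank $R$ | 2 | 3 | 4 | $\ge5$ |
|---|---|---|---|---|
| Restricted, $\lambda\asymp n^{-1/2}$ | $n^{-1/4}$ | $n^{-1/4}$ | $n^{-1/3}$ | $n^{-1/2}$ |
| Unrestricted, best $\lambda$ | $n^{-1/6}$ | $n^{-1/6}$ | $n^{-2/9}$ | $n^{-1/3}$ |

## 5. DISCUSSION

A normalization that only chooses coordinates for an unpenalized estimator can change the rate of a penalized one. The remedy is to penalize unnormalized factors and to normalize after fitting. Every tensor in $\mathcal T_s$ then has factor penalty at most $Ms$, and (A.3) gives the bound $C(\lambda+n^{-1/2})$ for the restricted estimator. Our proofs use only the properties of $\phi$ listed at the start of the Appendix, so they also apply to the logistic loss.

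We have not determined $\kappa$ in every case when $H=\infty$. By Lemma 4, any improvement on $\lfloor R/s\rfloor$ would have to use diverging rank-one terms. We have also not studied stationary points other than global minimizers.

## A. APPENDIX: TECHNICAL PROOFS

We have $\phi'(t)=-\int_{-\infty}^{(1-t)/\delta}K(u)\,du$ and, almost everywhere, $\phi''(t)=\delta^{-1}K((1-t)/\delta)$. Under Assumption 1, $\phi$ is convex, nonincreasing and 1-Lipschitz. It satisfies $\phi(t)\ge(-t)_+$ and $\phi(t)\to0$ as $t\to\infty$. There are constants $\Lambda<\infty$ and $h\in(0,1]$ such that $\phi'$ is $\Lambda$-Lipschitz on $\mathbb R$, while $\phi''\ge h$ and $\phi'\le-h$ on $[-6,6]$.

We begin with two statistical lemmas and three lemmas on anchored factorizations.

**Lemma 1.** *Suppose $\|\mathbf z\|,\|\mathcal X\|\le1$. With probability at least $1-\epsilon/2$, every $\vartheta=(\alpha_0,\boldsymbol\alpha,\operatorname{vec}\mathcal B)$ satisfies $|\ell_n(\vartheta)-\ell(\vartheta)|\le C(1+\|\vartheta\|)/\sqrt n$.*

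*Proof.* For a 1-Lipschitz function $\psi$, let $Z_\psi(W)$ be the supremum over $\|\vartheta\|\le W$ of the absolute difference between the empirical and population means of $\psi(yf_\vartheta)$. Symmetrization and the contraction inequality [10, Theorem 4.12], applied to $\psi-\psi(0)$, give $\mathbb EZ_\psi(W)\le4\sqrt3\,W/\sqrt n$.

Write $\phi(t)=(-t)_++g(t)$. Then $g$ is 1-Lipschitz with values in $[0,\phi(0)]$. The first summand is positively homogeneous, so Markov's inequality at $W=1$ controls it for all $\vartheta$. For the second, the bounded differences inequality [14, Corollary 2.21] gives
$$\mathrm P\big\{Z_g(W)>(4\sqrt3+t)W/\sqrt n\big\}\le\exp\{-2t^2W^2/\phi(0)^2\}.$$
Sum over $W=1,2,4,\dots$ and take $t$ large. □

**Lemma 2** (cf. [1, 17]). *Inequality (3.1) holds on $\mathcal D_s^0$. For $|t|\le1$, put $\pi(t)=\phi'(-t)/\{\phi'(t)+\phi'(-t)\}$. Then $t$ minimizes $u\mapsto\pi(t)\phi(u)+(1-\pi(t))\phi(-u)$. Moreover, $c\le\pi(t)\le1-c$, and $2\pi(t)-1$ has the sign of $t$ and modulus at least $h|t|$.*

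*Proof.* The function $G_p(u)=p\phi(u)+(1-p)\phi(-u)$ is convex, its derivative is $\Lambda$-Lipschitz, and $G_p'(0)=(2p-1)\phi'(0)$. If $u(2p-1)\le0$, then
$$G_p(u)\ge G_p(0)\ge\inf G_p+(2p-1)^2\phi'(0)^2/(2\Lambda).$$
Taking $p=\mathrm P(y=1\mid\mathbf z,\mathcal X)$, integrating, and applying Jensen's inequality gives (3.1). The other claims follow from $G_{\pi(t)}'(t)=0$, the bounds on $\phi'$ and $\phi''$, and the identity
$$2\pi(t)-1=\frac{\phi'(t)-\phi'(-t)}{|\phi'(t)|+|\phi'(-t)|}.\qquad\square$$

**Lemma 3** (Extrapolation). *There is $H_0=H_0(M)\ge1$ with the following property. Let $\mathcal B\in\mathcal T_s$, $1\le k\le N$, $ks\le R$ and $0<\tau\le1$. Some anchored factorization has $V\le H_0$, $Q\le C\tau^{-2}$ and $\|[\![\mathbf B]\!]-\mathcal B\|\le C\tau^k$. If $R>Ns$, some anchored factorization represents $\mathcal B$ exactly, with $V\le H_0$ and $Q\le C$.*

*Proof.* Write a term of $\mathcal B$ as $\mathbf u_1\circ\cdots\circ\mathbf u_N\circ\mathbf v$ with unit vectors $\mathbf u_m$. Let $a_m$ be the first entry of $\mathbf u_m$, and put
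$$P(t)=(\mathbf u_1+t\mathbf e_1)\circ\cdots\circ(\mathbf u_N+t\mathbf e_1)\circ\mathbf v.$$
This polynomial has degree at most $N$, and its coefficients have norm at most $2^N\|\mathbf v\|$.

For each $m$, at most one of the nodes $\tau,2\tau,\dots,2N\tau$ satisfies $|a_m+t|<\tau/2$. Choose $k$ nodes $t_1,\dots,t_k$ that satisfy none of these inequalities. Divide the $m$th factor of $P(t_i)$ by $a_m+t_i$, and compensate in the last factor. The term is then anchored, with factors of norm at most $C/\tau$.

Let $\nu_i$ be the Lagrange weights with $\sum_i\nu_it_i^d=\mathbb I_{\{d=0\}}$ for $0\le d<k$. They depend only on the integers $t_i/\tau$, so they are bounded in terms of $N$. Hence
$$\Big\|\sum_{i=1}^k\nu_iP(t_i)-P(0)\Big\|\le C\tau^k\|\mathbf v\|.$$
Also, $\sum_i\|\nu_iP(t_i)\|$ is at most $\|\mathbf v\|$ times a constant depending on $N$. Summing over the terms of $\mathcal B$ proves the first claim.

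For the second, take $k=N$ and $\tau=1$. The error for each term is then a bounded multiple of the leading coefficient $\mathbf e_1\circ\cdots\circ\mathbf e_1\circ\mathbf v$. These errors add up to a single anchored term, which we subtract. □

For the lower bounds, let $\mathcal U=\sum_{j=1}^s\mathbf e_{j+1}\circ\cdots\circ\mathbf e_{j+1}$, with all $M$ dimensions equal to $s+1$. Write $\boldsymbol\beta^{(mr)}=(\beta_1^{(mr)},\mathbf x_{mr})$, and denote the entries of $\mathbf x_{mr}$ by $x_{mrj}$. In the next two lemmas, $\mathbf B$ is anchored, $L\ge1$, $\|\mathbf x_{mr}\|\le L$ for all $m\le N$, and $k=\lfloor R/s\rfloor$.

**Lemma 4** (Moment matrix). *If $R\le Ns$ and $V(\mathbf B)\le H$ with $1\le H<\infty$, then*
$$\|[\![\mathbf B]\!]-\mathcal U\|\ge\frac1{4R}(4RHL)^{-k}.$$

*Proof.* Let $\varepsilon$ be the left side. For levels $0\le a,b\le N$ and indices $1\le j,l\le s$, define
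$$G_{(a,j),(b,l)}=\sum_{r=1}^R\Big(\prod_{m=1}^ax_{mrj}\Big)\Big(\prod_{m=b+1}^Mx_{mrl}\Big).$$
This matrix has rank at most $R$.

We pass to a principal submatrix. If $k<N$, keep all pairs with level in $\{1,\dots,k+1\}$. If $k=N$, so that $R=Ns$, keep all pairs with level in $\{1,\dots,N\}$ and the single pair $(0,1)$. In either case the size is greater than $R$ and at most $2R$, and the retained levels differ by at most $k$.

Suppose $a\le b$. Since the anchors equal one, $G_{(a,j),(b,l)}$ is an entry of $[\![\mathbf B]\!]$. Its index is $j+1$ in modes $1,\dots,a$, is $1$ in modes $a+1,\dots,b$, and is $l+1$ in the remaining modes. For retained pairs, the same entry of $\mathcal U$ equals one if $(a,j)=(b,l)$ and zero otherwise. These entries of $G$ are therefore within $\varepsilon$ of the identity matrix.

If $a>b$, the modes $b+1,\dots,a$ each occur twice in the product. Bounding one occurrence by $L$ gives $|G_{(a,j),(b,l)}|\le HL^{a-b}$.

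Multiply each entry by $(4RHL)^{b-a}$. This is a diagonal similarity, and it makes the entries with $a>b$ at most $1/(4R)$ in modulus. If $\varepsilon(4RHL)^k\le1/(4R)$, every entry of the new matrix is within $1/(4R)$ of the identity. The difference then has absolute row sums at most $1/2$, so the matrix is invertible. This contradicts its rank. □

**Lemma 5** (Annihilation). *The following bounds hold with no condition on $V(\mathbf B)$.*

1. *Let $\mathcal B$ have any dimensions. Suppose that, for some $m\le N$, its matricization $\mathcal B_{(m)}$ has a zero first row, rank $R$, and smallest nonzero singular value $\sigma$. Then $\|[\![\mathbf B]\!]-\mathcal B\|\ge\sigma/(1+L)$.*
2. *If $R\le N$, or if $(M,s)=(3,2)$ and $R\in\{3,4\}$, then $\|[\![\mathbf B]\!]-\mathcal U\|\ge cL^{-k}$.*

*Proof.* For part 1, choose a unit vector $\mathbf w$ in the column space of $\mathcal B_{(m)}$ orthogonal to the $R-1$ differences $\boldsymbol\beta^{(mr)}-\boldsymbol\beta^{(m1)}$. The vector $\mathbf g=\mathbf w-(\mathbf w^\top\boldsymbol\beta^{(m1)})\mathbf e_1$ is orthogonal to every $\boldsymbol\beta^{(mr)}$. It satisfies $\|\mathbf g\|\le1+L$ and $\|\mathbf g^\top\mathcal B_{(m)}\|\ge\sigma$, which proves the claim.

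For part 2, take test vectors $\mathbf g_m=(b_m,\mathbf w_m)$ with $b_M=0$. Say that mode $m$ annihilates term $r$ if $b_m+\mathbf w_m^\top\mathbf x_{mr}=0$. If every term is annihilated by some mode, pairing with $\mathbf g_1\circ\cdots\circ\mathbf g_M$ gives
$$\|[\![\mathbf B]\!]-\mathcal U\|\ge\Big|\sum_{j=1}^s\prod_{m=1}^Mw_{mj}\Big|\Big/\prod_{m=1}^M\|\mathbf g_m\|.\tag{A.1}$$

Suppose $R\le N$. We annihilate term $r$ in mode $r$. Let $j(r)$ index an entry of $\mathbf x_{rr}$ of largest modulus, and choose $j$ such that $j(r)=j$ for at most $k$ terms. For these terms, take $\mathbf w_r=\mathbf e_j$ and $b_r=-x_{rrj}$. For the other terms, take $b_r=0$ and
$$\mathbf w_r=\mathbf e_j-(x_{rrj}/x_{rrj(r)})\,\mathbf e_{j(r)},$$
where $0/0=0$. In all unused modes, including the last, take $(0,\mathbf e_j)$. The numerator of (A.1) is one and the denominator is at most $CL^k$.

Now let $(M,s)=(3,2)$. Choose a unit vector $\mathbf w_m(r)\perp\mathbf x_{mr}$, which annihilates term $r$ with $b_m=0$. For $m\le2$, choose a unit vector $\mathbf w_m(r,r')\perp\mathbf x_{mr}-\mathbf x_{mr'}$, which annihilates both terms with some $|b_m|\le L$. Color each vector by a coordinate in which it has modulus at least $2^{-1/2}$. Consider the cycles
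$$\begin{aligned}R=3:&\quad\mathbf w_1(1,2),\ \mathbf w_2(3),\ \mathbf w_3(1),\ \mathbf w_2(2),\ \mathbf w_3(3);\\R=4:&\quad\mathbf w_1(1,2),\ \mathbf w_2(3,4),\ \mathbf w_3(1),\ \mathbf w_1(2,4),\ \mathbf w_3(3).\end{aligned}$$
Each cycle has odd length and there are two colors, so two neighbors share a color $j$. Use these two vectors, and use $\mathbf e_j$ in the remaining mode $m$. At most one term is left. Whenever one is left, $m\le2$, and some $|b_m|\le L$ annihilates it. Otherwise put $b_m=0$. At most $k=R-2$ of the offsets are nonzero, and the numerator of (A.1) is at least $1/2$. □

**Proof of Theorem 1.** Lemma 3 proves part 1. It also gives $d_H(L)\le CL^{-k}$ when $R\le Ns$: take $\tau\asymp1/L$ for large $L$, and use $d_H\le1$ otherwise.

For the lower bounds, use $\mathcal U/s\in\mathcal T_s$, and multiply the last factor matrix of an approximation by $s$. Lemma 4 then proves part 2. Since $Q\le L^2$ implies $V\le CL^M$, it also gives $d_\infty(L)\ge cL^{-(M+1)k}$. Lemma 5 gives $d_\infty(L)\ge cL^{-k}$ in the three listed cases.

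It remains to show that $d_\infty$ has a power law. For $\mathcal B\in\mathcal T_s$, project mode $m$ orthogonally onto the span of $\mathbf e_1$ and the mode-$m$ factors of $\mathcal B$. This preserves $\mathcal B$ and the anchors. It does not increase $Q$, $V$ or the error. Each span embeds isometrically in $\mathbb R^{s+1}$ with $\mathbf e_1$ fixed. Thus, for every $H$, the supremum defining $d_H$ may be taken over tensors with all dimensions $s+1$.

By the Tarski–Seidenberg theorem, $d_\infty$ is therefore semialgebraic. A positive semialgebraic function on a half-line has a Puiseux expansion at infinity, so it is asymptotic to $aL^{-\kappa}$ with $a>0$ and $\kappa$ rational [3, Chapters 2–3]. As $d_\infty$ is positive and nonincreasing, $d_\infty(L)\asymp L^{-\kappa}$ on $[1,\infty)$. □

**Proof of the upper bounds in Theorems 2 and 3.** We first find, for each $\lambda\le1$, an anchored $\theta^\circ$ satisfying (2.2) and
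$$\mathcal R(\theta^\circ)+\lambda J(\theta^\circ)\le C\lambda^\gamma.\tag{A.2}$$
The zero score suffices when $\lambda$ is bounded away from zero. So let $\lambda$ be small, and keep $\alpha_0^*$ and $\boldsymbol\alpha^*$.

If $R>s$, adding any rank-one tensor to $\mathcal B^*$ leaves the rank at most $R$. The gradient of $\ell$ in $\mathcal B$ therefore vanishes at the optimum, and the excess risk is at most $\Lambda\|\mathcal B-\mathcal B^*\|^2/2$. Apply Theorem 1 with $L=\lambda^{-1/(2\kappa+2)}$, or with constant $L$ if $\kappa=\infty$. The approximation has norm at most 2 because $d_H\le1$.

If $R=s$, then $\gamma=1/2$. Use the construction in Lemma 3 with $k=1$ and $\tau=\lambda^{1/4}$. It has the form $\mathcal B(1)$, where $\mathcal B(u)=\sum_{j\le s}P_j(ut_j)$ and $|t_j|\le C\tau$. This curve has rank at most $R$ and passes through $\mathcal B^*$ at $u=0$. On $[-1,1]$, its first two derivatives have norms at most $C\tau$ and $C\tau^2$. The risk along the curve thus has a $C\tau^2$-Lipschitz derivative, which vanishes at zero. Hence $\mathcal R(\theta^\circ)\le C\tau^2$. Since $J(\theta^\circ)\le C\tau^{-2}$ and $\|\mathcal B(1)\|\le1+C\tau\le2$, this proves (A.2).

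Let $\theta$ be either estimator, with coefficient vector $\vartheta$. On the event of Lemma 1, comparison with any anchored $\theta^\circ$ satisfying (2.2) gives
$$\mathcal R(\theta)+\lambda J(\theta)\le\mathcal R(\theta^\circ)+\lambda J(\theta^\circ)+C(1+\|\vartheta\|)/\sqrt n.\tag{A.3}$$
For the restricted estimator, $\|\vartheta\|\le C$. This proves Theorem 2, part 1.

For the unrestricted estimator, optimality of $\alpha_0^*$ gives $\mathbb E[y\phi'(yf^*)]=0$. Since $|f^*|\le3$, each label has probability at least $h/2$. With probability at least $1-\epsilon/2$, each therefore has sample frequency at least $h/4$. Comparison with the zero score gives $\ell_n(\hat\theta_\lambda)+\lambda J\le\phi(0)$, where $J=J(\hat\theta_\lambda)$. The observations whose label is opposite to the sign of $\hat\alpha_0$ then yield
$$|\hat\alpha_0|\le C+\|\hat{\boldsymbol\alpha}\|+\|[\![\hat{\mathbf B}]\!]\|.$$
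As $\|[\![\hat{\mathbf B}]\!]\|\le R(1+J)^{M/2}$, we obtain $\|\vartheta\|\le C(1+J^{M/2})$. Moreover,
$$\frac{J^{M/2}}{\sqrt n}\le\lambda J\,\frac{\phi(0)^{M/2-1}}{\lambda^{M/2}\sqrt n}.$$
If $\lambda\ge C_0n^{-1/M}$ with $C_0\ge1$ large, this term is absorbed by the left side of (A.3). Finally, $n^{-1/2}\le\lambda^\gamma$, which proves Theorem 3, part 1. □

We next construct the distributions for the lower bounds. Fix $\omega\in(0,1]$, $\eta\in(0,1/4]$ and a tensor $\mathcal B^*\in\mathcal T_s\cap S_{\mathcal B}$ with all dimensions $s+1$. Put $\alpha_0^*=0$ and $\boldsymbol\alpha^*=(1/2,1/2,1/2)$. The following *core points* $(\mathbf z,\mathcal X)$ share probability $\omega$ equally.

- The *calibration point* is $(\mathbf e_1,0)$. There $f^*=1/2$.
- The *probe points* are $\big((\xi\eta-2\langle\mathcal B^*,\mathcal X\rangle)\mathbf e_1,\mathcal X\big)$, where $\xi=\pm1$ and $\mathcal X$ is zero or one quarter of a standard basis tensor. There $f^*=\xi\eta/2$.
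- The *weak point* $(\eta(3\mathbf e_2-2\mathbf e_1),0)$ is included only when $\kappa=\infty$. There $f^*=\eta/2$.

If $\omega<1$, pad these tensors with zeros so that $p_1=\dots=p_N=s+2$ and $p_M=s+1+n$. Give probability $(1-\omega)/n$ to each of the *noise points*
$$(\mathbf e_3,\ \mathbf e_{s+2}\circ\cdots\circ\mathbf e_{s+2}\circ\mathbf e_{s+1+l}),\qquad l=1,\dots,n,$$
at which $f^*=1/2$. Draw labels with $\mathrm P(y=1\mid\mathbf z,\mathcal X)=\pi(f^*)$. By Lemma 2, this distribution belongs to $\mathcal D_s^0$.

**Lemma 6.** *Fix $\omega$, on which constants may now depend, and let $n\ge n_0$ and $\mu\in[1/n,1]$. Consider either the unrestricted estimator with $H=\infty$, or the restricted estimator with $\omega=1$. One can choose $\mathcal B^*$ and $\eta$ so that, with probability at least $1-\epsilon/2$, the excess 0-1 risk is at least $c\mu^{\gamma/2}$ for every $\lambda\ge\mu$.*

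*Proof.* Put $\eta=\eta_0\mu^{\gamma/2}$. The constants below are uniform over $\mathcal B^*$ and over all sufficiently small $\eta_0$. We choose $\mathcal B^*$ and $\eta_0$ at the end.

*Step 1: the sample.* For a core point $u$, let $F_u(t)=n^{-1}\sum\phi(y_it)$, summed over the observations at $u$. The variable $F_u'(f^*(u))$ has mean zero and variance at most $1/n$. The number of core points is bounded. Hence, with probability at least $1-\epsilon/2$, each core point occurs at least $cn$ times with each label, and $|F_u'(f^*(u))|\le C/\sqrt n$. We work on this event.

The derivative $F_u'$ is $\Lambda$-Lipschitz, and $F_u''\ge c$ on $[-6,6]$. It follows that, for all real $t$,
$$-C/n\le F_u(t)-F_u(f^*(u))\le C\{(t-f^*(u))^2+1/n\}.\tag{A.4}$$
For $|t|>6$, the lower bound follows by convexity, since the difference is positive at $\pm6$ when $n\ge n_0$.

Call $\alpha_1,\alpha_2$ and the free entries in the first $s+1$ rows of the factor matrices the *core parameters*. Given the intercept, they determine the scores at the core points and do not affect those at the noise points. They therefore minimize $S+\lambda J_c$ at the fitted intercept, subject to (2.2) in the restricted case. Here $S=\sum_uF_u(f_\theta(u))$, and $J_c$ is their sum of squares. All competitors below keep the fitted intercept and are feasible.

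Use hats for the fitted values of either estimator. Write $\hat{\mathcal B}$ for the core block of the fitted tensor, and put $A=\hat\alpha_1$. By Lemma 2, a wrong sign at any core point costs at least $c\eta$ in excess 0-1 risk. Suppose, for a contradiction, that all core signs agree with those of $f^*$.

*Step 2: the probes.* The two probes with tensor $\mathcal X$ have fitted scores $\hat\alpha_0+\langle\hat{\mathcal B}-2A\mathcal B^*,\mathcal X\rangle\pm\eta A$. Both have the correct sign. Taking first $\mathcal X=0$ and then the other probes gives
$$A>0,\qquad|\hat\alpha_0|\le\eta A,\qquad\|\hat{\mathcal B}/(2A)-\mathcal B^*\|\le C\eta.\tag{A.5}$$

*Step 3: the scale.* The calibration point has score at least $A/2$, so its negative labels give $\hat S\ge cA$. Setting the core parameters to zero shows that $\hat S\le\phi(0)+\eta A$. Thus $A\le C$ for small $\eta_0$.

Let $D=A+|\hat\alpha_2|$ and $S_0=\sum_uF_u(0)$. All core scores have modulus at most $2D$, so $\hat S\ge S_0-2D$. At the calibration point, $F_u'(0)\le-c$. At the other core points, $|F_u'(0)|\le C(\eta+n^{-1/2})$. The competitor with $\alpha_1=t\in[0,1]$ and all other core parameters zero therefore has $S\le S_0+D-ct+Ct^2$. Hence
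$$\lambda\hat J_c\le3D-ct+(C+\lambda)t^2.$$
Take $t=0$, and then take $t$ to be a small multiple of $1/(1+\lambda)$. This gives
$$\lambda\hat J_c\le3D,\qquad D\ge c/(1+\lambda).\tag{A.6}$$

*Step 4: the case $\kappa<\infty$.* There is no weak point, so $\hat\alpha_2=0$ and $D=A$. Put $L_0=\mu^{-1/(2\kappa+2)}$.

If $\mu\le\lambda\le1$, compare with $\alpha_1=1/2$, $\alpha_2=0$ and a factorization attaining $d_H(\mathcal B^*,L_0)$. Its core scores are within $C\mu^{\gamma/2}$ of $f^*$. By (A.4) and $1/n\le\mu^\gamma$,
$$\lambda\hat J_c\le C\mu^\gamma+\lambda(1+L_0^2).$$
Since $\mu^{\gamma-1}=L_0^2$, we get $\hat J_c\le CL_0^2$. Also $A\ge c$ by (A.6). If instead $\lambda>1$, then (A.6) gives $\hat J_c\le3A/\lambda\le CA^2$.

In both cases, divide the last factor matrix of $\hat{\mathcal B}$ by $2A$. This gives an anchored factorization with $Q\le(C_1L_0)^2$ for a constant $C_1\ge1$. If $H<\infty$, it also has $V\le H_1$ for a constant $H_1\ge H_0$. Indeed, $V\le H/(2A)$ when $\lambda\le1$, and $Q\le C$ when $\lambda>1$. If $H=\infty$, put $H_1=\infty$. By (A.5),
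$$d_{H_1}(\mathcal B^*,C_1L_0)\le C\eta_0\mu^{\gamma/2}.\tag{A.7}$$

The set $\mathcal T_s\cap S_{\mathcal B}$ is dense in $\mathcal T_s$, because the first entries of the factors can be perturbed away from zero. The function $d_{H_1}(\cdot,L)$ is 1-Lipschitz. By Theorem 1 and the dimension reduction in its proof, we can choose $\mathcal B^*$ with
$$d_{H_1}(\mathcal B^*,C_1L_0)\ge\tfrac12d_{H_1}(C_1L_0)\ge c\mu^{\gamma/2}.$$
This choice depends on neither the sample nor $\lambda$. It contradicts (A.7) for small $\eta_0$.

*Step 5: the case $\kappa=\infty$.* Take $\mathcal B^*=0$. The score at the weak point $u$ is $t_0+3\eta\hat\alpha_2$, where $t_0=\hat\alpha_0-2\eta A$. It is nonnegative, so (A.5) gives $3\hat\alpha_2\ge A$. Comparison with $\alpha_2=0$ and convexity give $\lambda\hat\alpha_2^2\le3\eta\hat\alpha_2|F_u'(t_0)|$. Since $|t_0|\le C\eta$ and $1/n\le\mu\le\min(1,\lambda)$,
$$D\le4\hat\alpha_2\le\frac{C\eta(\eta+n^{-1/2})}{\lambda}\le\frac{C\eta_0\mu}{\lambda}\le\frac{C\eta_0}{1+\lambda}.$$
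This contradicts (A.6) for small $\eta_0$. □

**Proof of the lower bounds in Theorems 2 and 3.** Lemma 6 with $\omega=1$, together with (3.1), proves Theorem 2, part 2.

For Theorem 3, take $\omega\le1/2$. Let $W_0$ be the set of noise points that occur exactly once in the sample and have label $-1$. Since $(1-1/n)^{n-1}\ge1/e$, we have $\mathbb E|W_0|\ge2qn$, where $q=\{1-\pi(1/2)\}/(4e)$. Changing one observation changes $|W_0|$ by at most two. Fix $\omega=q/12$. By the bounded differences inequality, with probability at least $1-\epsilon/2$, we have $|W_0|\ge qn$ and at most $2\omega n$ observations are at core points.

Choose $t>0$ with $\phi(t)\le q\phi(0)/6$. Let $W\subseteq W_0$ contain the points whose fitted score is nonnegative. Set $v_l=-t$ on $W$. At every other noise point, let $v_l$ be the fitted score clipped to $[-t,t]$. With $\rho=n^{1/(2M)}$, consider the competitor with $\alpha_0=0$, $\boldsymbol\alpha=\mathbf0$ and the single anchored term
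$$(\mathbf e_1+\rho\mathbf e_{s+2})\circ\cdots\circ(\mathbf e_1+\rho\mathbf e_{s+2})\circ\Big(\rho^{-N}\sum_{l=1}^nv_l\mathbf e_{s+1+l}\Big).$$
Its score is $v_l$ at the $l$th noise point and zero at the core points. Its penalty satisfies $J\le(N+t^2)n^{1/M}$.

Clipping increases the loss of an observation by at most $\phi(t)$. On $W$, the loss falls from at least $\phi(0)$ to $\phi(t)$. Optimality of $\hat\theta_\lambda$ therefore gives
$$\phi(0)\frac{|W|}{n}\le\phi(t)+2\omega\phi(0)+\lambda(N+t^2)n^{1/M}.$$
Put $c_0=q\phi(0)/\{6(N+t^2)\}$. For $\lambda\le c_0n^{-1/M}$, it follows that $|W|\le qn/2$. At least $qn/2$ noise points then receive a negative score, although $f^*=1/2$ there. Hence $\mathcal R_{0-1}(\hat\theta_\lambda)\ge c$.

This argument holds for every choice of $\mathcal B^*$ and $\eta$. Choose them by Lemma 6 with $\mu=c_0n^{-1/M}$, which lies in $[1/n,1]$ for $n\ge n_0$. Then $\mathcal R_{0-1}(\hat\theta_\lambda)\ge cn^{-\gamma/(2M)}$ for all remaining $\lambda$. Inequality (3.1) gives the bound on $\mathcal R$. □

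**Proof of Proposition 1.** Constants may depend on the distribution and on the constants in $\lambda\asymp n^{-1/2}$. Theorem 2 gives $\mathcal R(\tilde\theta_\lambda)=O_p(n^{-1/4})$ and $J(\tilde\theta_\lambda)=O_p(n^{1/4})$. By Lemma 5, part 1, the fitted tensor is at distance at least $cn^{-1/8}$ from $\mathcal B^*$ with probability at least $1-\epsilon$.

Let $\Omega$ be the convex set of all coefficients with $\max\{|\alpha_0|,\|\boldsymbol\alpha\|,\|\mathcal B\|\}\le2$. Scores on $\Omega$ lie in $[-6,6]$, and the gradient of $\ell$ vanishes at the optimum $\vartheta^*$. Thus $\ell(\vartheta)-\ell^*\ge c_1\|\vartheta-\vartheta^*\|^2$ on $\Omega$. This proves the lower bound for $\tilde\theta_\lambda$.

The optimum is at distance at least one from the boundary of $\Omega$. By Lemma 1, with probability tending to one, $\ell_n\ge\ell^*+c_1/2$ on that boundary and $\ell_n(\vartheta^*)<\ell^*+c_1/2$. By convexity, $\ell_n\ge\ell^*+c_1/2$ outside $\Omega$ as well. The restricted minimum of (2.1) tends to $\ell^*$ in probability. The two problems therefore have the same minimizers with probability tending to one. □
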